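\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[paper=a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\du}{du}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptionP}{Assumption P}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
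\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Exact Convergence Conditions for the Power Method\\ for Non-Hermitian Dual Quaternion Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the power method converges for a dual quaternion matrix (DQM) whose standard part is not nilpotent. Yang, Qi and Cui proved linear convergence under a strict dominance assumption, and stated that this assumption is necessary. We show that, for generic initial vectors, it is necessary for linear convergence but not for convergence. We first give a necessary and sufficient condition for convergence from any initial vector whose standard part has a component along the eigenvalues of largest modulus. We then classify the matrices for which almost every initial vector gives convergence; for all other matrices, almost none does. In the new convergent cases the standard part is defective, several eigenvalues may share the largest modulus, and the generic error has exact order $1/k$. Finally, we remove the dominance assumption by a regularized Ritz extraction from the power iterates. In exact arithmetic, with a generic shift, a long enough window, and as many generic initial vectors as the largest relevant geometric multiplicity, it determines in the limit all eigenvalues whose standard parts are above a prescribed positive modulus. The rate is linear, and the cases of no eigenvalue and of a continuum of eigenvalues are both detected.
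\end{abstract}

\section{Introduction}

Unit dual quaternions describe the motions of a rigid body, and matrices of dual quaternions describe networks of such bodies. In formation control over a directed graph, the Laplacian is a non-Hermitian dual quaternion matrix (DQM), and its spectral properties decide whether a prescribed formation is feasible \cite{QCO}.

The Hermitian eigenvalue problem is well developed. Qi and Luo \cite{QL} proved the spectral theorem, and Cui and Qi \cite{CQ} proved that the power method converges linearly to a strict dominant eigenvalue. Eigenvalues with equal standard parts are treated in \cite{QCherm,CZpower}. The non-Hermitian problem is of a different nature. Qi and Cui \cite{QC} showed that a dual complex matrix can have no eigenvalue or a continuum of eigenvalues, and they described the eigenvalues in terms of a Jordan basis of the standard part.

The closest work to ours is that of Yang, Qi and Cui \cite{YQC}, which contains the strongest convergence theorem that we know for the non-Hermitian case. Let $\hat A=A_s+A_d\epsilon$. Assumption~2 of \cite{YQC} requires that $A_s$ have only one standard eigenvalue of largest modulus. It also requires that this eigenvalue be simple, or that $\hat A$ act on the associated invariant subspace as multiplication by a dual number. Under this assumption the error of the power method is $\tO(\theta^k)$, where $\theta$ is the ratio of the two largest moduli \cite[Theorem~3.8]{YQC}. The assumption is stated there to be necessary \cite[Theorem~3.10]{YQC}, and methods that work under weaker conditions are proposed as future work.

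In this paper, we extend the convergence theorem to its exact range of validity. We assume that $A_s$ is not nilpotent, since otherwise $\hat A$ is nilpotent and the iteration breaks down. We treat both convergence up to a unit dual quaternion factor and the stronger form of convergence obtained in \cite{YQC}. There are three main results.
\begin{enumerate}
\item Theorem~\ref{thm:start} gives an algebraic criterion for each kind of convergence, together with the limit and the rate. It applies to every initial vector whose standard part has a component along the eigenvalues of $A_s$ of largest modulus.
\item Theorem~\ref{thm:generic} shows that the method converges for almost every initial vector or for almost none, and lists the matrices of the first kind. Those whose eigenvalues of largest modulus are semisimple are exactly the matrices of \cite{YQC}. For the others the generic error has exact order $1/k$. In particular, the necessity statement of \cite{YQC} holds for linear convergence, but not as stated.
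\item Theorem~\ref{thm:ritz} and Corollary~\ref{cor:ritz} give a linear rate with no condition on multiplicities, Jordan blocks or the dual part. The power iteration is followed by an extraction step, which uses a window of iterates and a generic shift. In general it needs as many generic initial vectors as the largest relevant geometric multiplicity. One is enough whenever the plain method converges, and also for Laplacians of balanced directed cycles.
\end{enumerate}

For complex matrices, it is classical that the power method can converge at the rate $1/k$ to an eigenvector of a defective eigenvalue; see \cite{Wilkinson,PP}, and see \cite{LWZZ} for the quaternion power method. The new difficulty is the dual part of the iterates. It can grow faster than the standard part, and it can be rescaled only by a factor that does not commute with the matrix. This produces effects with no classical counterpart. For instance, the limit can be any member of a continuum of eigenvalues, depending on the initial vector, and the residual can tend to zero while the iterates diverge. Our analysis starts from the Jordan-like form of \cite{YQC}. The extraction step adapts known ideas: approximation from a window of power iterates \cite{SB,Sidi}, averaging of eigenvalue clusters \cite{KR,Sidi}, and rank-preserving perturbation of pseudoinverses \cite{Wedin}.

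Section~2 fixes the notation and recalls a perturbation lemma. Section~3 proves the three results. Section~4 gives examples, all of which are computed exactly, and Section~5 concludes.

\section{Preliminaries}

We write $\R,\CC,\Q,\DQ$ for the real numbers, complex numbers, quaternions and dual quaternions. Scalars act on vectors from the right.

\subsection{Quaternions and dual quaternions}

We use the following facts from \cite{Zhang}. A quaternion matrix can be written uniquely as $M'+M''\jj$ with $M',M''$ complex; we call $M''$ its \emph{$\jj$-part}. We have $\jj z=\bar z\jj$ for $z\in\CC$, so a quaternion that commutes with a nonreal complex number is complex. A square quaternion matrix is similar to a complex Jordan matrix whose diagonal entries have nonnegative imaginary parts. These entries are its \emph{standard eigenvalues}, and distinct standard eigenvalues are not similar as quaternions. The algebraic multiplicity of a standard eigenvalue is the total size of its Jordan blocks, and the geometric multiplicity is their number.

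A dual quaternion is $\hat q=q_s+q_d\epsilon$, where $q_s,q_d\in\Q$ and $\epsilon$ is central with $\epsilon^2=0$. It is a \emph{dual number} if both parts are real, and \emph{dual complex} if both are complex. The same notation is used for vectors and matrices. We denote the standard part by the subscript $s$ or by dropping the hat, and the dual part by the subscript $d$ or by $\du(\cdot)$. An object is \emph{appreciable} if its standard part is nonzero. A scalar or square matrix is invertible if and only if its standard part is. A dual complex matrix has \emph{rank one} if it is the product of an appreciable dual complex column and an appreciable dual complex row.

For an appreciable vector, $\|\hat x\|_2=(\hat x^*\hat x)^{1/2}$ is a dual number, and it depends smoothly on $\hat x$. For a scalar we write $|\hat q|$, and we call $\hat q$ a \emph{unit} if $|\hat q|=1$. If $\hat A\hat x=\hat x\hat\lambda$ with $\hat x$ appreciable, then $(\hat\lambda,\hat x)$ is an \emph{eigenpair}. In this case $(\hat q^{-1}\hat\lambda\hat q,\hat x\hat q)$ is an eigenpair for every invertible $\hat q$. Every dual quaternion is similar to a dual complex number \cite[Lemma~2.3]{YQC}, so the dual complex eigenvalues determine all eigenvalues.

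Limits, $O$-symbols and Lebesgue measure refer to the real coordinates of both parts. The Euclidean norm of these coordinates is $\|\cdot\|$; it is the $2^R$-norm of \cite{YQC}. For complex matrices, $\|\cdot\|$ is the spectral norm. A quantity is $\tO(\theta^k)$ if its norm is at most $Ck^C\theta^k$ for some $C$ and all large $k$. Constants may depend on the matrix, the initial vectors and all fixed parameters.

\subsection{The complex representation}

Writing $\hat x=z_1+\jj z_2+(z_3+\jj z_4)\epsilon$ with $z_i\in\CC^n$ identifies $\DQ^n$ isometrically with $\CC^{4n}$. This is the dual complex adjoint representation \cite{CZadj} with its two parts stacked. Let $\cA$ and $\cE$ be the commuting complex matrices of the maps $\hat x\mapsto\hat A\hat x$ and $\hat x\mapsto\hat x\epsilon$. The matrix $\cA$ is block triangular, and both diagonal blocks represent $A_s$. Hence its eigenvalues are the standard eigenvalues of $A_s$ and their conjugates. For $\lambda,\gamma\in\CC$, the pair $(\lambda+\gamma\epsilon,z)$ is an eigenpair of $\hat A$ if and only if
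\begin{equation}\label{eq:pencil}
(\cA-\lambda I-\gamma\cE)z=0\quad\text{and}\quad\cE z\ne0 .
\end{equation}
Since $\cE^2=0$, this implies $(\cA-\lambda I)^2z=0$.

\subsection{Truncation and clustering}

Put $\tau_k=e^{-\sqrt k}$. This sequence decays faster than every power of $k$ and more slowly than every geometric sequence. For a square complex matrix $M$, let $[M]_k$ be obtained by replacing the singular values that are at most $\tau_k$ with zero. Join two eigenvalues of $M$ if their distance is at most $\tau_k$. Let $\cl_k(M)$ be the set of arithmetic means of the connected groups, with eigenvalues counted by multiplicity. The Moore--Penrose inverse is denoted by $\dagger$.

\begin{lemma}\label{lem:reg}
Suppose that $M_k=M+\tO(\vartheta^k)$ with $0\le\vartheta<1$. Then $[M_k]_k^\dagger=M^\dagger+\tO(\vartheta^k)$. For large $k$, the set $\cl_k(M_k)$ consists of one point $\lambda+\tO(\vartheta^k)$ for each distinct eigenvalue $\lambda$ of $M$.
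\end{lemma}

\begin{proof}
Corresponding singular values of $M_k$ and $M$ differ by at most $\|M_k-M\|$. Hence, for large $k$, the matrix $B=[M_k]_k$ has the rank of $M$, $B^\dagger$ is bounded, and $B=M+\tO(\vartheta^k)$. For matrices of equal rank we have $\|B^\dagger-M^\dagger\|\le2\|B^\dagger\|\|M^\dagger\|\|B-M\|$ by \cite{Wedin}. This proves the first claim.

Every eigenvalue $z$ of $M_k$ satisfies $\det(M-zI)=\tO(\vartheta^k)$, so it is within $o(\tau_k)$ of an eigenvalue of $M$. Draw small disjoint circles around the eigenvalues of $M$. For large $k$, the eigenvalues of $M_k$ inside each circle form one group, and they are as many as those of $M$. Their sum is $\frac1{2\pi\ii}\oint z\operatorname{tr}(zI-M_k)^{-1}\,dz$, which is a smooth function of $M_k$ near $M$. This proves the second claim.
\end{proof}

\section{The power method for non-Hermitian dual quaternion matrices}

Throughout this section, $\hat A\in\DQ^{n\times n}$, and the largest modulus $\rho$ of a standard eigenvalue of $A_s$ is positive. Let $\mu_1,\dots,\mu_p$ be the distinct standard eigenvalues of modulus $\rho$. Let $\theta\rho$ be the largest modulus of the remaining ones, with $\theta=0$ if there are none. Thus $0\le\theta<1$. Algorithm~\ref{alg:pm} is the iteration of \cite{CQ,YQC} without its stopping test.

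\begin{algorithm}[ht]
\caption{The power method (PM).}\label{alg:pm}
\begin{algorithmic}[1]
\Require $\hat A\in\DQ^{n\times n}$ and $\hat v^{(0)}\in\DQ^n$.
\For{$k=1,2,\dots$}
\State $\hat v^{(k)}=\hat A\hat v^{(k-1)}/\|\hat A\hat v^{(k-1)}\|_2$ and $\hat\lambda^{(k)}=(\hat v^{(k)})^*\hat A\hat v^{(k)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The vectors $\hat v^{(k)}$ need not converge even for $n=1$, so the meaning of convergence has to be specified.

\begin{definition}\label{def:conv}
PM \emph{converges up to phase} if there are units $\hat q_k$ such that $\hat v^{(k)}\hat q_k$ converges. PM \emph{converges strongly} if there is $\hat\lambda\in\DQ$ such that $\hat\lambda^{(k)}\to\hat\lambda$ and $\hat A\hat v^{(k)}-\hat v^{(k)}\hat\lambda\to0$.
\end{definition}

The first notion is convergence of the line spanned by the iterate. The second is the kind of convergence established in \cite[Theorem~3.8]{YQC}. Example~\ref{ex:res} shows that a vanishing residual implies neither.

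\subsection{The Jordan-like form}

By \cite[Theorem~3.3]{YQC}, every square DQM is similar to a direct sum of blocks $J+H\epsilon$. There is one block for each distinct standard eigenvalue of the standard part, $J$ is the complex Jordan matrix of that eigenvalue, and $H$ is a quaternion matrix. We need a small refinement.

\begin{lemma}\label{lem:jordan}
There is an invertible DQM $\hat P$ such that
\begin{equation}\label{eq:form}
\hat P^{-1}\hat A\hat P=\diag\bigl(\mu_1(I+\hat N_1),\dots,\mu_p(I+\hat N_p),\hat C\bigr),
\end{equation}
where each standard part $N_j$ is nilpotent, $\hat N_j$ is dual complex if $\mu_j\notin\R$, and $\hat C^k=\tO((\theta\rho)^k)$.
\end{lemma}

\begin{proof}
Let $J+H\epsilon$ be the block of $\mu_j$. Conjugation by $I+Y\jj\epsilon$, with $Y$ complex, adds $JY-Y\bar J$ to the $\jj$-part of $H$. If $\mu_j\notin\R$, then $J$ and $\bar J$ have disjoint spectra, so we can solve a Sylvester equation for $Y$ and make this $\jj$-part zero. Now put $\hat N_j=\mu_j^{-1}(J+H\epsilon)-I$, and collect the blocks of smaller modulus in $\hat C$. The last estimate follows from $\hat C^k=C_s^k+\sum_{i<k}C_s^iC_dC_s^{k-1-i}\epsilon$.
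\end{proof}

We fix such a form and put
\[
\Lambda=\diag(\mu_1I,\dots,\mu_pI),\qquad \hat N=\diag(\hat N_1,\dots,\hat N_p).
\]
These matrices commute, and $\hat N$ is nilpotent. Let $\hat U$ consist of the first $p$ block columns of $\hat P$, and let $\hat\eta=(\hat\eta_1;\dots;\hat\eta_p)$ consist of the first $p$ blocks of $\hat P^{-1}\hat v^{(0)}$.

\begin{definition}
The vector $\hat v^{(0)}$ is \emph{admissible} if $\hat\eta$ is appreciable. Its \emph{height} is then the least integer $h\ge1$ with $N^h\eta=0$.
\end{definition}

Admissibility is the condition imposed on the initial vector in \cite{YQC}, and it fails only on a proper subspace. Dividing $\hat A$ by $\rho$ changes neither $\hat N$ nor $\hat v^{(k)}$. We therefore take $\rho=1$ in all proofs, so that $\Lambda$ is unitary. Write $\hat x_k=\hat A^k\hat v^{(0)}=x_k+y_k\epsilon$. Then $\hat v^{(k)}=\hat x_k/\|\hat x_k\|_2$ for $k\ge1$, and
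\begin{equation}\label{eq:orbit}
\hat x_k=\hat U\Lambda^k\hat\xi_k+\tO(\theta^k),\qquad \hat\xi_k=(I+\hat N)^k\hat\eta .
\end{equation}
The vector $\hat\xi_k$ is a polynomial in $k$. For an admissible initial vector, its standard part never vanishes and has degree $h-1$. Hence PM is well defined and $\|x_k\|\asymp k^{h-1}$.

\subsection{Convergence analysis}

For $\gamma\in\Q$, define the real linear map
\[
T_\gamma\hat\xi=\hat N\hat\xi-\hat\xi\gamma\epsilon .
\]
The map $R:\hat\xi\mapsto\hat\xi\gamma\epsilon$ commutes with $\hat N$, and $R^2=0$. Applying the binomial theorem to $T_\gamma=\hat N-R$ and to $I+\hat N=T_\gamma+(I+R)$ gives
\begin{align}
T_\gamma^i\hat\eta&=\hat N^i\hat\eta-iN^{i-1}\eta\gamma\epsilon,\label{eq:Tpower}\\
\hat\xi_k(1-k\gamma\epsilon)&=\sum_{i\ge0}\binom ki(T_\gamma^i\hat\eta)(1-i\gamma\epsilon).\label{eq:binom}
\end{align}
Here and below, a term with coefficient zero is omitted. The number of nonzero terms in \eqref{eq:binom} is bounded, because $T_\gamma$ is nilpotent. We use the abbreviation
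\[
O(\delta_k)=\begin{cases}\tO(\theta^k),&h=1,\\ O(1/k),&h\ge2.\end{cases}
\]
The next lemma shows that a scalar correction of linear growth, if it controls the dual part of the iterates, must come from a single quaternion $\gamma$.

\begin{lemma}\label{lem:drift}
Let $\rho=1$, and let $\hat v^{(0)}$ be admissible with height $h$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $T_\gamma^h\hat\eta=0$ and $\hat w=T_\gamma^{h-1}\hat\eta$, then
\begin{equation}\label{eq:leading}
\binom k{h-1}^{-1}\hat x_k\bigl(1-(k-h+1)\gamma\epsilon\bigr)=\hat U\Lambda^k\hat w+O(\delta_k).
\end{equation}
\item Suppose that $\hat x_k(1-t_k\epsilon)=O(k^{h-1})$ for some quaternions $t_k=O(k)$. Then there is $\gamma\in\Q$ such that $t_k=k\gamma+O(1)$ and $T_\gamma^h\hat\eta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sum in \eqref{eq:binom} ends at $i=h-1$. Multiply it on the right by $1+(h-1)\gamma\epsilon$ and use \eqref{eq:orbit}.

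(ii) Applying the first $p$ block rows of $\hat P^{-1}$ and then $\Lambda^{-k}$, we obtain $\hat\xi_k(1-t_k\epsilon)=O(k^{h-1})$. Write $\xi_k=ak^{h-1}+O(k^{h-2})$ with $a\ne0$. Then
\[
\du(\hat\xi_k)=at_kk^{h-1}+O(k^{h-1})=O(k^h).
\]
The left side is a polynomial, so it equals $ck^h+O(k^{h-1})$ for some vector $c$. Thus $at_k=ck+O(1)$, and $t_k=k\gamma+O(1)$ with $\gamma=a^*c/\|a\|^2$. It follows that the polynomial \eqref{eq:binom} is $O(k^{h-1})$. Its coefficient of $\binom kh$ must vanish, and so $T_\gamma^h\hat\eta=0$.
\end{proof}

We can now decide convergence for each admissible initial vector.

\begin{theorem}\label{thm:start}
Let $\rho>0$, and let $\hat v^{(0)}$ be admissible with height $h$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item PM converges up to phase if and only if there are $\gamma\in\Q$ and $\hat\omega\in\DQ$ such that $\hat w=T_\gamma^{h-1}\hat\eta$ satisfies
\begin{equation}\label{eq:crit}
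T_\gamma\hat w=0\quad\text{and}\quad\Lambda\hat w=\hat w\hat\omega .
\end{equation}
In this case $\gamma$ and $\hat\omega$ are unique, and $\hat\lambda=\hat\omega(1+\gamma\epsilon)$ is an eigenvalue of $\hat A$ with the eigenvector $\hat u=\hat U\hat w/\|\hat U\hat w\|_2$. There are units $\hat q_k$ such that
\begin{equation}\label{eq:rate}
\hat v^{(k)}\hat q_k=\hat u+O(\delta_k),\qquad \hat q_k^*\hat\lambda^{(k)}\hat q_k=\hat\lambda+O(\delta_k).
\end{equation}
If $h\ge2$, there is also $c>0$ such that $\|\hat v^{(k)}\hat q-\hat u\|\ge c/k$ for all large $k$ and all units $\hat q$.
\item PM converges strongly if and only if \eqref{eq:crit} holds and either $h=1$ or $\gamma\in\R$. In this case
\begin{equation}\label{eq:strong}
\hat v^{(k)}=\hat u\bigl(\hat\lambda/|\hat\lambda|\bigr)^k+O(\delta_k),\qquad \hat\lambda^{(k)}=\hat\lambda+O(\delta_k),
\end{equation}
and the residual $\hat A\hat v^{(k)}-\hat v^{(k)}\hat\lambda^{(k)}$ is $O(\delta_k)$.
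\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Sufficiency in (a).} Suppose that \eqref{eq:crit} holds. The standard part of $\hat w$ is $N^{h-1}\eta\ne0$. By \eqref{eq:Tpower}, the first equation says $\hat N^h\hat\eta=hN^{h-1}\eta\gamma\epsilon$. This determines $\gamma$, and hence $\hat w$ and $\hat\omega$. Moreover,
\[
\hat A\hat U\hat w=\hat U\Lambda(I+\hat N)\hat w=\hat U\hat w\,\hat\omega(1+\gamma\epsilon).
\]
Since $\Lambda$ is a complex unitary matrix, $\hat\omega$ is a unit, and $\hat\omega^k=(\hat w^*\hat w)^{-1}\hat w^*\Lambda^k\hat w$ is bounded for $k\in\mathbb Z$. Put
\[
\hat c_k=\binom k{h-1}^{-1}\bigl(1-(k-h+1)\gamma\epsilon\bigr)\hat\omega^{-k},\qquad \hat q_k=\hat c_k/|\hat c_k| .
\]
By \eqref{eq:leading}, $\hat x_k\hat c_k=\hat U\hat w+O(\delta_k)$. Normalization is smooth near an appreciable vector, so the first estimate in \eqref{eq:rate} follows. The second follows from $\hat q_k^*\hat\lambda^{(k)}\hat q_k=(\hat v^{(k)}\hat q_k)^*\hat A(\hat v^{(k)}\hat q_k)$.

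For the lower bound, let $h\ge2$ and $\Phi=\diag(N,0)P_s^{-1}$. Then $\Phi u=0$, while $\|\Phi x_k\|=\|N\xi_k\|\asymp k^{h-2}$. Hence $\|\Phi(v^{(k)}q-u)\|=\|\Phi x_k\|/\|x_k\|\asymp1/k$ for every unit quaternion $q$.

\medskip
\textbf{Necessity in (a).} Suppose that $\hat z_k=\hat v^{(k)}\hat q_k\to\hat z$. Write $\hat x_k=\hat z_k\hat s_k$ and $\hat s_k=s_k(1+t_k\epsilon)$. Then $|s_k|=\|x_k\|\asymp k^{h-1}$. The sequence
\[
\hat z_{k+1}^*\hat A\hat z_k=\hat s_{k+1}\hat s_k^{-1}=s_{k+1}\bigl(1+(t_{k+1}-t_k)\epsilon\bigr)s_k^{-1}
\]
is bounded, so $t_k=O(k)$. Also $\hat x_k(1-t_k\epsilon)=\hat z_ks_k=O(k^{h-1})$. Lemma~\ref{lem:drift} gives $\gamma$ such that $T_\gamma\hat w=0$ and \eqref{eq:leading} holds.

The left side of \eqref{eq:leading} is annihilated by $I-\hat z_k\hat z_k^*$. Since $\Lambda$ is unitary, there are $k_i\to\infty$ with $\Lambda^{k_i}\to I$. Passing to the limit along $k_i$ and along $k_i+1$, we see that $\hat U\hat w$ and $\hat U\Lambda\hat w$ are right multiples of $\hat z$. The first vector is appreciable, so the second is a right multiple of the first. As $\hat U$ has a left inverse, $\Lambda\hat w=\hat w\hat\omega$ for some $\hat\omega$.

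\medskip
\textbf{Sufficiency in (b).} If $\gamma\in\R$, the units constructed above are $\hat q_k=\hat\omega^{-k}=(\hat\lambda/|\hat\lambda|)^{-k}$, and they are bounded. Now let $h=1$. The scalars $\hat\omega$ and $1+\gamma\epsilon$ commute, because $\Lambda$ and $\hat N$ do. Thus $\hat c_k=\hat\lambda^{-k}$, and again $\hat q_k=(\hat\lambda/|\hat\lambda|)^{-k}$. These units are $O(k)$, and such a factor is absorbed by $\tO$. In both cases $\hat q_k$ commutes with $\hat\lambda$. So \eqref{eq:rate} gives \eqref{eq:strong}, the residual bound, and strong convergence.

\medskip
\textbf{Necessity in (b).} Let $\hat\lambda$ now be the limit in Definition~\ref{def:conv}, and put $\hat e_k=\hat A\hat v^{(k)}-\hat v^{(k)}\hat\lambda$. Then
\begin{equation}\label{eq:small}
\hat e_k\to0\quad\text{and}\quad(\hat v^{(k)})^*\hat e_k=\hat\lambda^{(k)}-\hat\lambda\to0 .
\end{equation}
Write $\|\hat x_k\|_2=\nu_k(1+\sigma_k\epsilon)$. By \eqref{eq:small},
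\begin{equation}\label{eq:ratio}
\frac{\|\hat x_{k+1}\|_2^2}{\|\hat x_k\|_2^2}
=\hat\lambda^*\hat\lambda+2\operatorname{Re}\bigl(\hat\lambda^*(\hat v^{(k)})^*\hat e_k\bigr)+\hat e_k^*\hat e_k\longrightarrow\hat\lambda^*\hat\lambda .
\end{equation}
Since $\nu_k\asymp k^{h-1}$, we must have $|\hat\lambda|=1+g\epsilon$ with $g\in\R$. Divide $\hat A$ by $1+g\epsilon$. This leaves $\hat v^{(k)}$ unchanged, and the new map $T_{\gamma-g}$ is $1-g\epsilon$ times the old map $T_\gamma$. We may therefore assume $g=0$. Then \eqref{eq:ratio} gives $\sigma_{k+1}-\sigma_k\to0$, so $\sigma_k=o(k)$.

Consider
\[
\hat r_k=\hat x_{k+1}-\hat x_k\hat\lambda=\hat A^k\hat r_0=\hat e_k\nu_k(1+\sigma_k\epsilon).
\]
By \eqref{eq:orbit} applied to $\hat r_0$, we have $\hat r_k=\hat U\Lambda^k\hat\pi(k)+\tO(\theta^k)$ with a polynomial $\hat\pi$. Therefore a bound $o(k^{h-1})$, for $\hat r_k$ or for its standard part, implies the bound $O(k^{h-2})$. Applied to the standard part, this gives $e_k=O(1/k)$. Then $e_k\sigma_k\to0$, so $\hat r_k=o(k^{h-1})$. Hence
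\begin{equation}\label{eq:rec}
\hat x_{k+1}=\hat x_k\hat\lambda+O(k^{h-2}).
\end{equation}
If $h=1$, then $\hat\pi=0$, and in particular $\Lambda(I+\hat N)\hat\eta=\hat\eta\hat\lambda$. Since $\hat\lambda^{-k}=O(k)$, it follows that $\hat x_k\hat\lambda^{-k}\to\hat U\hat\eta$. Thus PM converges up to phase, and (a) gives \eqref{eq:crit}.

Let $h\ge2$, and write $\xi_k=ak^{h-1}+O(k^{h-2})$. The standard part of \eqref{eq:rec} gives $\Lambda a=a\lambda_s$, so
\[
x_k=U_sa\lambda_s^kk^{h-1}+O(k^{h-2}).
\]
The dual part of \eqref{eq:rec} is $y_{k+1}=y_k\lambda_s+x_k\lambda_d+O(k^{h-2})$. Summing this recurrence, and using $|\lambda_s|=1$, we get $y_k=U_sa\alpha_k+O(k^{h-1})$ with quaternions $\alpha_k=O(k^h)$. Thus $y_k=x_kt_k+O(k^{h-1})$, where $t_k=k^{1-h}\lambda_s^{-k}\alpha_k=O(k)$. Lemma~\ref{lem:drift} gives $t_k=k\gamma+O(1)$ and $T_\gamma^h\hat\eta=0$. Consequently,
\[
\du(\hat v^{(k)})=\frac{y_k-x_k\sigma_k}{\nu_k}=kv^{(k)}\gamma+o(k),\qquad
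\du\bigl((\hat v^{(k)})^*\hat e_k\bigr)=k\gamma^*(v^{(k)})^*e_k+o(1).
\]
Suppose that $\gamma\ne0$. Then \eqref{eq:small} gives $(v^{(k)})^*e_k=o(1/k)$, and the standard part of \eqref{eq:ratio} gives $\nu_{k+1}/\nu_k=1+o(1/k)$. So $\log\nu_k=o(\log k)$, which contradicts $\nu_k\asymp k^{h-1}$. Hence $\gamma=0$. Substituting \eqref{eq:leading} into \eqref{eq:rec} now yields $\Lambda\hat w=\hat w\hat\lambda$. This is \eqref{eq:crit} with a real $\gamma$.
\end{proof}

\subsection{The necessary and sufficient condition on the matrix}

Let $m$ be the largest size of a Jordan block of $A_s$ belonging to one of $\mu_1,\dots,\mu_p$. Number these eigenvalues so that such a block belongs to $\mu_1$. Then $N^m=0$ and $N_1^{m-1}\ne0$. The set
\[
\Omega=\{\hat v^{(0)}:N_1^{m-1}\eta_1\ne0\}
\]
is the complement of a proper subspace, and all its elements have height $m$. We use the convention that the zeroth power of a matrix is $I$.

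\begin{assumptionP}
At least one of the following conditions holds.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item There is $g\in\R$ such that
\[
(\hat N_1-g\epsilon I)^m=0\quad\text{and}\quad(\hat N_j-g\epsilon I)^{m-1}=0\quad(2\le j\le p).
\]
If $\mu_1\notin\R$, then in addition $(\hat N_1-g\epsilon I)^{m-1}$ has rank one.
\item We have $\mu_1\in\R$, the matrix $N_1^{m-1}$ has rank one, its range contains the range of $\du(\hat N_1^m)$, and
\begin{equation}\label{eq:others}
(\hat N_j-t\epsilon I)^{m-1}=0\quad\text{for all }t\in\R\text{ and }2\le j\le p.
\end{equation}
\item We have $\mu_1\notin\R$, condition \eqref{eq:others} holds, and there is $g\in\CC$ such that $(\hat N_1-g\epsilon I)^m=0$ and $(\hat N_1-\bar g\epsilon I)^{m-1}$ has rank one.
\end{enumerate}
\end{assumptionP}

The conjugate $\bar g$ in (C) is caused by noncommutativity; see Example~\ref{ex:conj}.

\begin{theorem}\label{thm:generic}
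Let $\rho>0$. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item PM converges up to phase for a set of initial vectors of positive measure.
\item PM converges up to phase for every $\hat v^{(0)}\in\Omega$.
\item Assumption~P holds.
\end{enumerate}
When they hold, the error for every $\hat v^{(0)}\in\Omega$ is $\tO(\theta^k)$ if $m=1$, and the eigenvector error has exact order $1/k$ if $m\ge2$.

For strong convergence, the analogues of \textup{(i)} and \textup{(ii)} are also equivalent. They are equivalent to Assumption~P if $m=1$, and to condition \textup{(A)} if $m\ge2$.
\end{theorem}

\begin{proof}
The rates follow from Theorem~\ref{thm:start}. Put $F=N_1^{m-1}$ and $\hat N_1^m=K\epsilon$.

\medskip
\textbf{Step 1: (i) is equivalent to (ii).} Let $\hat v^{(0)}\in\Omega$, and let $\hat w_j$ be the blocks of $\hat w=T_\gamma^{m-1}\hat\eta$. The block $\hat w_1$ is appreciable. Suppose that $\Lambda\hat w=\hat w\hat\omega$ and $\hat w_j\ne0$. Then $\mu_jc=c\,\omega_s$, where $c$ is a nonzero entry of the standard part of $\hat w_j$, or of its dual part if the standard part is zero. So $\mu_j$ is similar to $\omega_s$, and this is possible for only one $j$. By \eqref{eq:Tpower}, criterion \eqref{eq:crit} is therefore equivalent to
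\begin{align}
K\eta_1&=mF\eta_1\gamma,\label{eq:c1}\\
\mu_1\hat w_1&=\hat w_1(\hat w_1^*\hat w_1)^{-1}\hat w_1^*\mu_1\hat w_1,\label{eq:c2}\\
\hat N_j^{m-1}\hat\eta_j&=(m-1)N_j^{m-2}\eta_j\gamma\epsilon\qquad(2\le j\le p).\label{eq:c3}
\end{align}
Equation \eqref{eq:c2} says that $\mu_1\hat w_1$ is a right multiple of $\hat w_1$. Equation \eqref{eq:c1} forces
\[
\gamma=\gamma(\eta_1):=\frac{(F\eta_1)^*K\eta_1}{m\|F\eta_1\|^2}.
\]
With this value, \eqref{eq:c1}--\eqref{eq:c3} are rational equations in the real coordinates of $\hat v^{(0)}$, and their denominators do not vanish on $\Omega$. A real polynomial that vanishes on a set of positive measure is zero. Hence (i) implies (ii), and the converse is clear.

Replacing $\hat\eta_1$ by $\hat\eta_1q$, for a nonzero $q\in\Q$, replaces $\gamma$ by $q^{-1}\gamma q$ and $\hat w_1$ by $\hat w_1q$. This preserves \eqref{eq:c1} and \eqref{eq:c2}. It also shows that $\gamma$ is real if it is constant on $\Omega$.

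\medskip
\textbf{Step 2: the blocks $j\ge2$.} Condition \eqref{eq:others} means that $\hat N_j^{m-1}=0$ and $(m-1)N_j^{m-2}=0$ for $2\le j\le p$. So it always implies \eqref{eq:c3}. If $\gamma$ is not constant, then \eqref{eq:c3} on $\Omega$ implies \eqref{eq:others}, because $\hat\eta_j$ and $\eta_1$ vary independently. If $\gamma$ is a constant $g$, then \eqref{eq:c3} holds on $\Omega$ if and only if $(\hat N_j-g\epsilon I)^{m-1}=0$ for $2\le j\le p$.

\medskip
\textbf{Step 3: two consequences of \eqref{eq:c1}.} Suppose that \eqref{eq:c1} holds on $\Omega$.

First let $\rank F\ge2$. If $F\xi$ and $F\zeta$ are right linearly independent, the identity
\[
F(\xi+\zeta)\gamma(\xi+\zeta)=F\xi\,\gamma(\xi)+F\zeta\,\gamma(\zeta)
\]
gives $\gamma(\xi)=\gamma(\zeta)$. If they are nonzero and dependent, we compare both with a third vector. Hence \emph{$\gamma$ is constant on $\Omega$ when $\rank F\ge2$.}

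Next let $F=af$, with a column $a$ and a row $f$, and let $\mathcal H=\{\xi:f\xi=1\}$. Suppose that $\gamma$ takes only complex values on $\mathcal H$. For $\xi\in\mathcal H$, $f\zeta=0$ and every $q\in\Q$, we have
\[
K\zeta q=ma\bigl(\gamma(\xi+\zeta q)-\gamma(\xi)\bigr)\in a\CC .
\]
This forces $K\zeta=0$. Hence \emph{if $\gamma$ is complex on $\mathcal H$, then it is a constant $g$ on $\mathcal H$, and $K=m\,agf$.}

\medskip
\textbf{Step 4: the case $\mu_1\in\R$.} Here \eqref{eq:c2} always holds. For real $g$ we have
\begin{equation}\label{eq:shift}
(\hat N_1-g\epsilon I)^m=(K-mgF)\epsilon .
\end{equation}
Assume (ii), and note that the vectors $\xi$ with $F\xi\ne0$ span the whole space. If $\gamma$ is a constant $g$, then $K=mgF$, and Step~2 gives (A). Otherwise $F$ has rank one by Step~3, its range contains that of $K$ by \eqref{eq:c1}, and Step~2 gives (B). Conversely, (A) gives \eqref{eq:c1} with $\gamma=g$. Under (B), the vector $F\eta_1$ spans the range of $F$, so \eqref{eq:c1} holds again. In both cases Step~2 gives \eqref{eq:c3}.

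\medskip
\textbf{Step 5: the case $\mu_1\notin\R$.} Now $\hat N_1$ is dual complex, and \eqref{eq:shift} holds for all $g\in\CC$. Equation \eqref{eq:c2} holds if and only if $\hat w_1$ is a dual complex vector times an invertible dual quaternion. Indeed, after scaling an appreciable entry of $\hat w_1$ to $1$, the equation says that every entry commutes with $\mu_1$.

Suppose that \eqref{eq:c1} and \eqref{eq:c2} hold on $\Omega$. If $\xi,\zeta$ are complex and $F\xi,F\zeta$ are independent, then $F(\xi+\zeta\jj)$ is not a complex vector times a quaternion. Hence $F$ has rank one, say $F=af$ with $a$ and $f$ complex. For $\eta_1\in\mathcal H$, the standard part of $\hat w_1$ is $a$. Equation \eqref{eq:c2} then says that $\hat w_1=\hat w'(1+c\epsilon)$, with $\hat w'$ dual complex and $c\in\Q$. Equivalently,
\begin{equation}\label{eq:jpart}
\text{the $\jj$-part of }\du(\hat w_1)\text{ lies in }a\CC .
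\end{equation}
By \eqref{eq:c1}, $\hat N_1\hat w_1=a\gamma\epsilon$. Multiplying on the right by $1-c\epsilon$ gives $\hat N_1\hat w'=a\gamma\epsilon$, so $\gamma$ is complex. By Step~3, $K=mgF$ for some $g\in\CC$.

Assume from now on only that $F=af$ has rank one and $K=mgF$ with $g\in\CC$. Both (A) and (C) imply this. Then \eqref{eq:c1} holds on $\Omega$, and $\gamma=g$ on $\mathcal H$. By Step~1, it suffices to test \eqref{eq:c2} for $\eta_1\in\mathcal H$. Write $\eta_1=\xi+\zeta\jj$ with complex $\xi,\zeta$, so that $f\xi=1$ and $f\zeta=0$. If $\hat N_1^{m-1}=F+M\epsilon$, then
\[
\du(\hat w_1)=F\du(\hat\eta_1)+M\eta_1-(m-1)N_1^{m-2}\eta_1g .
\]
Since $\jj g=\bar g\jj$, the $\jj$-part of this vector is congruent modulo $a\CC$ to $M'\zeta$, where
\[
M'=M-(m-1)\bar gN_1^{m-2},\qquad F+M'\epsilon=(\hat N_1-\bar g\epsilon I)^{m-1}.
\]
Thus \eqref{eq:jpart} holds for all $\eta_1\in\mathcal H$ if and only if $M'$ maps the complex kernel of $f$ into $a\CC$. This happens exactly when $M'=a'f+af'$ for a complex column $a'$ and a complex row $f'$. That is, $F+M'\epsilon=(a+a'\epsilon)(f+f'\epsilon)$ has rank one.

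We have shown that \eqref{eq:c1} and \eqref{eq:c2} hold on $\Omega$ if and only if $\hat N_1$ satisfies the two conditions on it in (C) for some $g\in\CC$. The values of $\gamma$ are then the quaternions $q^{-1}gq$, so $\gamma$ is constant exactly when $g$ is real. By Step~2, (ii) holds if and only if (A) or (C) holds.

\medskip
\textbf{Step 6: strong convergence.} If $m=1$, the two notions agree on $\Omega$ by Theorem~\ref{thm:start}. Let $m\ge2$. Under (A), the criterion holds with $\gamma=g\in\R$, so convergence is strong on $\Omega$. Conversely, suppose that convergence is strong on a set of positive measure. Then (ii) holds. The rational function $\gamma$ is real on a set of positive measure, and hence on $\Omega$. Step~3 and the scaling rule of Step~1 show that $\gamma$ is constant on $\Omega$. In this case Steps~4 and~5 give (A).
\end{proof}

\begin{remark}\label{rem:old}
For $m=1$, Assumption~P says that $p=1$ and that the first block of \eqref{eq:form} is either a dual number times $I$ or of order one. This is Assumption~2 of \cite{YQC}; compare \cite[Corollary~3.5]{YQC}. Hence, when $\rho>0$, that assumption is necessary and sufficient for linear convergence from almost every initial vector. Every matrix that satisfies Assumption~P with $m\ge2$ lies outside it.
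\end{remark}

\subsection{Ritz extraction based power method}

We now keep the power iteration and change the way in which eigenpairs are read from it. A plain Rayleigh--Ritz step is not enough, because an arbitrarily small perturbation of a dual matrix can destroy all its eigenvalues \cite[Proposition~6.2]{QC}. Algorithm~\ref{alg:ritz} therefore makes every decision about ranks and multiplicities with the threshold $\tau_k$. The parameter $\beta$ selects the eigenvalues whose standard parts have modulus at least $\beta\rho$. The value of $\rho$ is not needed.

\begin{algorithm}[ht]
\caption{Ritz extraction based power method (RE-PM).}\label{alg:ritz}
\begin{algorithmic}[1]
\Require $\hat A$, vectors $\hat v_1^{(0)},\dots,\hat v_b^{(0)}$, integers $k,\ell\ge1$, a level $\beta\in(0,1]$ and a shift $\gamma_0\in\CC$.
\State Run $k+\ell-1$ steps of PM from each initial vector.
\State Form the complex matrix $X$ with the columns $\hat v_i^{(t)}c\in\CC^{4n}$, where $1\le i\le b$, $k\le t<k+\ell$ and $c\in\{1,\jj,\epsilon,\jj\epsilon\}$.
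\State Let $Q$ consist of the left singular vectors of $X$ with singular values above $\beta^k\tau_k$.
\State $G=Q^*\cA Q$ and $E=Q^*\cE Q$.
\For{$\lambda\in\cl_k(G)$}
\State $W=[G-\lambda I-\gamma_0E]_k^\dagger E$.
\For{$\gamma\in\{\gamma_0\}\cup\{\gamma_0+1/\kappa:\kappa\in\cl_k(W),\ |\kappa|>\tau_k\}$}
\State $M=G-\lambda I-\gamma E$ and $Z=Q(I-[M]_k^\dagger M)Q^*$.
\If{some column $z$ of $Z$ satisfies $\|\cE z\|>\tau_k$}
\State Output $(\lambda+\gamma\epsilon,z)$ for the first such column.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Call an eigenvalue of $A_s$ or of $\cA$ \emph{wanted} if its modulus is at least $\beta\rho$. Let $r$ be the total algebraic multiplicity of the wanted standard eigenvalues of $A_s$. Let $\rho_+$ be their smallest modulus, and let $\rho_-$ be the largest modulus of the others, or $0$ if there are none. Put $\vartheta=\rho_-/\rho_+<1$. For $\beta=1$ we have $\vartheta=\theta$.

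Let $\cM$ be the right $\DQ$-span of all the vectors $\hat A^t\hat v_i^{(0)}$, $t\ge0$. Let $\Pi$ be the spectral projector of $\cA$ for the wanted eigenvalues. The wanted and the unwanted eigenvalues both form sets closed under conjugation, so $\Pi$ is a real polynomial in $\hat A$. Hence $\cK=\Pi\cM$ is a submodule of $\cM$ that is invariant under $\hat A$. For $\lambda\in\CC$, put
\[
\Gamma(\lambda)=\{\gamma\in\CC:\ \lambda+\gamma\epsilon\text{ is an eigenvalue of }\hat A\text{ with an eigenvector in }\cM\}.
\]
This set is empty unless $\lambda$ is an eigenvalue of $\cA$. By \eqref{eq:pencil}, $\gamma\in\Gamma(\lambda)$ if and only if the kernel of $\cA-\lambda I-\gamma\cE$ on $\cM$ is larger than the fixed space $\cM\cap\ker(\cA-\lambda I)\cap\ker\cE$. This amounts to the vanishing of certain minors, which are polynomials in $\gamma$. So $\Gamma(\lambda)$ is finite or equal to $\CC$; compare \cite[Theorem~7.1]{QC}. We call $\gamma_0$ \emph{generic} if it lies in none of the finite sets $\Gamma(\lambda)$. This excludes finitely many complex numbers.

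\begin{lemma}\label{lem:subspace}
Let $\rho>0$, let the initial vectors be admissible, and let $\ell=\ell_k$ satisfy $2r\le\ell_k\le k$ for all large $k$. Let the columns of $Q_0$ be an orthonormal complex basis of $\cK$. Then, for large $k$, there is a unitary matrix $S_k$ such that $QS_k=Q_0+\tO(\vartheta^k)$.
\end{lemma}

\begin{proof}
Let $d=\dim_\CC\cK$. The range of $\Pi$ has dimension $2r$ over $\Q$. The $\DQ$-spans of the vectors $\Pi\hat A^t\hat v_i^{(0)}$ with $t<s$ increase strictly with $s$ until they reach $\cK$. Hence the fixed matrix $Y$ with the columns $\Pi\hat A^t\hat v_i^{(0)}c$, where $t<2r$ and $c\in\{1,\jj,\epsilon,\jj\epsilon\}$, has column space $\cK$.

Recall that we take $\rho=1$. By \eqref{eq:orbit} and admissibility, the dual numbers $\|\hat A^t\hat v_i^{(0)}\|_2$ and their inverses are bounded by a power of $t$. Therefore
\[
(I-\Pi)X=\tO(\rho_-^k)\quad\text{and}\quad\cA^kY=\Pi XD_k,
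\]
where $\|D_k\|$ is bounded by a power of $k$. The inverse of $\cA^k$ on $\cK$ is $\tO(\rho_+^{-k})$. So $\Pi X$ has rank $d$, and its $d$-th singular value is at least $k^{-C}\rho_+^k$ for some $C$ and all large $k$. It follows that $X$ has $d$ singular values of size at least $\frac12k^{-C}\rho_+^k$, and that the others are $\tO(\rho_-^k)$. Since $\rho_-<\beta\le\rho_+$, exactly $d$ singular values exceed $\beta^k\tau_k$ for large $k$.

Write $Q=XV\Sigma^{-1}$, where $V$ and $\Sigma$ contain the corresponding right singular vectors and singular values. Then $(I-\Pi)Q=\tO(\vartheta^k)$, and the columns of $\Pi Q$ lie in $\cK$. Hence $Q=Q_0(Q_0^*Q)+\tO(\vartheta^k)$, and the singular values of the square matrix $Q_0^*Q$ are $1+\tO(\vartheta^k)$. Take for $S_k^*$ the unitary factor in its polar decomposition.
\end{proof}

\begin{theorem}\label{thm:ritz}
Suppose that the assumptions of Lemma~\ref{lem:subspace} hold and that $\gamma_0$ is generic. Then there is a finite list $\mathcal L$ of eigenpairs of $\hat A$, possibly empty, with the following properties.
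\begin{enumerate}[label=\textup{(\alph*)}]
\item For all large $k$, the outputs of RE-PM correspond one to one to the members of $\mathcal L$, and differ from them by $\tO(\vartheta^k)$.
\item Let $\lambda\in\CC$ with $|\lambda|\ge\beta\rho$. The eigenvalue $\lambda+\gamma_0\epsilon$ occurs in $\mathcal L$ if and only if $\Gamma(\lambda)=\CC$. If it does not occur, then $\lambda+\gamma\epsilon$ occurs in $\mathcal L$ if and only if $\gamma\in\Gamma(\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The output does not change when $Q$ is multiplied on the right by a unitary matrix. By Lemma~\ref{lem:subspace}, we may assume $Q=Q_0+\tO(\vartheta^k)$. Consider the \emph{exact run} of lines 4--13, in which $Q$ is replaced by $Q_0$ and $\tau_k$ by $0$. Let $\mathcal L$ be its output. Its matrices $G_0$ and $E_0$ represent the restrictions of $\cA$ and $\cE$ to $\cK$.

Apply Lemma~\ref{lem:reg} in turn to $G$, to $G-\lambda I-\gamma_0E$, to $W$ and to $M$. At each stage, the computed quantities differ from those of the exact run by $\tO(\vartheta^k)$. The tests $|\kappa|>\tau_k$ and $\|\cE z\|>\tau_k$ eventually have the same outcome in both runs. Indeed, a quantity with a nonzero limit eventually exceeds $\tau_k$, and a quantity with limit zero is $\tO(\vartheta^k)=o(\tau_k)$. This proves (a).

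Let $|\lambda|\ge\beta\rho$. A solution of \eqref{eq:pencil} satisfies $\Pi z=z$, so it lies in $\cM$ if and only if it lies in $\cK$. In particular, $\Gamma(\lambda)$ is empty unless $\lambda$ is an eigenvalue of $G_0$. In the exact run, $Z$ is the orthogonal projector onto $\cK\cap\ker(\cA-\lambda I-\gamma\cE)$. Hence a candidate $\gamma$ is accepted if and only if $\gamma\in\Gamma(\lambda)$, and the output is then an eigenpair. Since $\gamma_0$ is generic, it is accepted exactly when $\Gamma(\lambda)=\CC$.

It remains to show that every $\gamma\in\Gamma(\lambda)$ is a candidate if $\gamma_0\notin\Gamma(\lambda)$. Put $S=G_0-\lambda I-\gamma_0E_0$, so that $\ker S\subseteq\ker E_0$. Choose $x$ with $Sx=(\gamma-\gamma_0)E_0x$ and $E_0x\ne0$. Let $x'=S^\dagger Sx$. Then $x-x'\in\ker S$, so $E_0x'=E_0x\ne0$ and
\[
x'=(\gamma-\gamma_0)S^\dagger E_0x' .
\]
Thus $1/(\gamma-\gamma_0)$ is a nonzero eigenvalue of $S^\dagger E_0$, as required.
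\end{proof}

The space $\cM$ is closed. Hence any method whose approximations are $\DQ$-linear combinations of the power iterates can converge only to eigenvectors in $\cM$. In this sense, Theorem~\ref{thm:ritz} determines all the wanted eigenvalues that these iterates can deliver. We finish by showing that $\cM$ is large enough.

\begin{corollary}\label{cor:ritz}
Let $\rho>0$, let $2r\le\ell_k\le k$ for all large $k$, and let $\gamma_0$ be generic for the initial vectors used.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $b$ is at least the geometric multiplicity of every wanted standard eigenvalue of $A_s$. Then, for almost all initial vectors, Theorem~\ref{thm:ritz} holds with
\[
\Gamma(\lambda)=\{\gamma\in\CC:\lambda+\gamma\epsilon\text{ is an eigenvalue of }\hat A\}\qquad(|\lambda|\ge\beta\rho).
\]
In particular, if $\hat A$ has an eigenvalue with $|\lambda_s|\ge\beta\rho$, then RE-PM approximates an eigenpair with the largest $|\lambda_s|$ with error $\tO(\vartheta^k)$. Otherwise its output is eventually empty.
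\item Let $b=1$ and $\beta=1$. RE-PM approximates an eigenpair with $|\lambda_s|=\rho$, with error $\tO(\theta^k)$, for every admissible initial vector from which PM converges up to phase. It does so for almost every initial vector if $\hat A$ is similar to a matrix with zero dual part.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Almost all vectors are admissible, so it suffices to show that $\cK$ is almost always the range of $\Pi$. Regard $\Pi$ as a DQM. We claim that the vectors $\Pi_sA_s^tv_i^{(0)}$ span the range of $\Pi_s$ over $\Q$ for almost all initial vectors. This is the nonvanishing of a minor of a real matrix with linear entries, so one example is enough. Let $v_i^{(0)}$ be the sum, over the wanted standard eigenvalues $\mu$, of the last vector in the $i$-th Jordan chain of $\mu$, when there is such a chain. The spectral projector for each $\mu$ is a real polynomial in $A_s$, so the span contains each summand. It is closed under $x\mapsto A_sx-x\mu$, so it contains the whole chains. This proves the claim.

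Now let $\hat x=\Pi\hat x$. By the claim, we can subtract an element of $\cK$ and obtain a vector $y\epsilon$ with $y=\Pi_sy$. By the claim again, $y$ is the standard part of some $\hat z\in\cK$. Then $y\epsilon=\hat z\epsilon\in\cK$, and so $\hat x\in\cK$.

(ii) It suffices to find in $\cM$ an eigenvector whose eigenvalue has $|\lambda_s|=\rho$, since a right multiple of it has a dual complex eigenvalue. In the first case the limit $\hat u$ of Theorem~\ref{thm:start} is such a vector. In the second case we may assume $A_d=0$, so that $\cA=\diag(B,B)$ for a complex matrix $B$. Write the minimal polynomial of $B$ as $(t-\lambda)\varphi(t)$ with $|\lambda|=\rho$. Then $\varphi(\cA)\hat v^{(0)}$ lies in $\cM$ and in the kernel of $\cA-\lambda I$. It is appreciable for almost every $\hat v^{(0)}$, because $\varphi(B)\ne0$.
\end{proof}

\begin{remark}
The bound on $b$ in (i) cannot be lowered in general. For $\hat A=I+\diag(1,\dots,n)\epsilon$, the standard part of every eigenvector is a multiple of a coordinate vector. The standard parts of the elements of $\cM$ form the span of $v_1^{(0)},\dots,v_b^{(0)}$, and for $b<n$ this span almost never contains a coordinate vector. If $r$ is unknown, the choice $\ell_k=\lceil\log(k+1)\rceil$ satisfies the assumption on the window.
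\end{remark}

\section{Examples}

In this section, $J_2(\hat z)=\left(\begin{smallmatrix}\hat z&1\\0&\hat z\end{smallmatrix}\right)$. In the first four examples we take $\hat P=I$.

\subsection{Convergence beyond strict dominance}

\begin{example}\label{ex:equal}
Let $\hat A=\diag(J_2(1+\epsilon),-1-c\epsilon)$ with $c\in\R$. The standard part is defective and has two eigenvalues of largest modulus. Each of these properties is excluded in \cite{YQC}. From $\hat v^{(0)}=(0,1,1)^\top$ we get
\[
\hat x_k=(1+\epsilon)^k\bigl(k(1-\epsilon),\ 1,\ (-1)^k(1+k(c-1)\epsilon)\bigr)^\top .
\]
Here $m=2$, $\hat N_1=J_2(\epsilon)$ and $\hat N_2=c\epsilon$. For $c=1$, condition (A) holds with $g=1$, and PM converges strongly to $1+\epsilon$ from almost every initial vector. For $c\ne1$, Assumption~P fails, and PM converges in neither sense for almost every initial vector. Thus the dual part of the competing eigenvalue decides the outcome.
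\end{example}

\begin{example}\label{ex:random}
The matrix
\[
\hat A=\begin{pmatrix}1&1&0\\0&1&\epsilon\\0&0&1\end{pmatrix}
\]
has $m=2$, $N=e_1e_2^\top$ and $\hat N^2=e_1e_3^\top\epsilon$, where $e_i$ are the coordinate vectors. It satisfies (B) but not (A). If the standard part of the initial vector is $(a_1,a_2,a_3)^\top$ with $a_2\ne0$, then PM converges up to phase, with the eigenvalue $1+\frac12a_2^{-1}a_3\epsilon$. Every quaternion occurs as the dual part of this eigenvalue for some initial vector.
\end{example}

\begin{example}\label{ex:conj}
Let $\hat A=\ii\diag(J_2(1+\ii\epsilon),1+c\epsilon)$ with $c\in\CC$. Here $p=1$, $m=2$, and the equation $(\hat N-g\epsilon I)^2=0$ forces $g=\ii$. The matrix
\[
\hat N-\bar g\epsilon I=\diag\bigl(J_2(2\ii\epsilon),(c+\ii)\epsilon\bigr)
\]
has rank one if and only if $c=-\ii$. Hence PM converges up to phase from almost every initial vector exactly when $c=-\ii$. For $c=\ii$ all diagonal entries of $\hat A$ are equal, and yet PM fails for almost every initial vector.
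\end{example}

\subsection{The residual test}

\begin{example}\label{ex:res}
Let
\[
\hat A=\begin{pmatrix}1&1&0\\0&1&1\\0&\ii\epsilon&1\end{pmatrix},\qquad\hat v^{(0)}=e_3 .
\]
Then $h=3$, $N^2e_3=e_1$ and $\hat N^3e_3=e_2\ii\epsilon$. So \eqref{eq:crit} fails, and PM converges in neither sense. We show that the residual nevertheless tends to zero. All scalars below are dual complex, so they commute. We have
\[
\hat x_k=\Bigl(\tbinom k2+\tbinom k4\ii\epsilon,\ k+\tbinom k3\ii\epsilon,\ 1+\tbinom k2\ii\epsilon\Bigr)^\top=\tbinom k2(1+\phi_k\ii\epsilon)\hat z_k\qquad(k\ge2),
\]
where $\phi_k=(k-2)(k-3)/12$ and
\[
\hat z_k=\Bigl(1,\ \tfrac2{k-1}+\bigl(\tfrac k6-\tfrac1{3(k-1)}\bigr)\ii\epsilon,\ \tfrac2{k(k-1)}+\bigl(1-\tfrac{2\phi_k}{k(k-1)}\bigr)\ii\epsilon\Bigr)^\top .
\]
Put $\hat d_k=(\hat z_{k+1}-\hat z_k)(1+\phi_k\ii\epsilon)$. The dual part of its second entry is
\[
\Bigl(\tfrac16-\tfrac{2\phi_k}{k(k-1)}\Bigr)\ii+O(k^{-2})=O(1/k),
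\]
and altogether $\hat d_k=O(k^{-2})+O(k^{-1})\epsilon$. Let $\hat\zeta_k$ be the second entry of $\hat z_k$. Since $\hat A\hat z_k=\hat z_{k+1}(1+\hat\zeta_k)$, the residual equals
\[
\Bigl(I-\frac{\hat z_k\hat z_k^*}{\|\hat z_k\|_2^2}\Bigr)\hat d_k\,\frac{1+\hat\zeta_k}{\|\hat z_k\|_2}.
\]
The factors on both sides of $\hat d_k$ have the form $O(1)+O(k)\epsilon$, so the residual is $O(1/k)$. The stopping test of \cite{YQC} is therefore passed for every positive tolerance.
\end{example}

\subsection{Laplacian matrices of directed cycles}

\begin{example}
The Laplacian of a balanced unit dual quaternion directed cycle on $n$ vertices is similar to the real Laplacian of that cycle \cite[Theorem~3.5]{QCO}. The eigenvalues of the latter are $1-e^{2\pi\ii j/n}$, $0\le j<n$. For odd $n\ge3$, the standard eigenvalue of largest modulus is nonreal, semisimple and of multiplicity two. Assumption~P fails, in agreement with the failure of PM reported in \cite{YQC}. By Corollary~\ref{cor:ritz}(ii), RE-PM with $b=1$, $\beta=1$, $\ell=4$ and a generic shift approximates an eigenpair of largest modulus from almost every initial vector. The error is $\tO(\theta^k)$ with
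\[
\theta=\frac{\cos(3\pi/(2n))}{\cos(\pi/(2n))}.
\]
\end{example}

\section{Conclusion}

For a DQM whose standard part is not nilpotent, we determined when the power method converges, both from a given admissible initial vector and from almost every initial vector. The assumption of Yang, Qi and Cui describes exactly the matrices with generic linear convergence, and Assumption~P describes all matrices with generic convergence up to phase. With enough generic initial vectors, a long enough window and a generic shift, a regularized extraction from the same iteration converges linearly without either assumption.

These results are asymptotic and assume exact arithmetic. Their constants are not uniform in the matrix, and we give no computable bound on the step from which the rank decisions of RE-PM are correct. Such a bound under quantitative separation hypotheses, and an analysis of rounding errors, remain to be found.

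\end{document}
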